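\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title{A lattice solution of the minimum-time velocity planning problem\\
with speed-dependent and nonconvex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consolini, Laurini, Locatelli and Minari showed that, when the acceleration
bounds do not depend on the speed, the fastest speed law along a path is the
minimum of the solutions of two differential equations. We extend their formula
and their feasibility test to integrably bounded acceleration limits that are
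measurable in the position and semicontinuous in the speed, with no restriction
on zero-inertia points. The set of admissible accelerations may also have gaps,
provided that its extremes are left-continuous in the speed wherever it does.
The formula then gives the infimum of the travel time, which need not be
attained. Finally, we allow forbidden islands in the phase plane, finitely many
if there are gaps. We show that the problem is feasible exactly when no chain of
islands links the upper speed bound to the lower one in an explicit directed
graph.
\end{abstract}

\section{Introduction}

Fast motions of vehicles and robots are often planned in two steps: a geometric
path is fixed first, and the speed along it is chosen afterwards. This paper
concerns the second step. If $w(s)$ is the squared speed at position
$s\in I=[0,s_f]$, then $w'$ is twice the tangential acceleration and the travel
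time is
\[
T(w)=\int_0^{s_f}w(s)^{-1/2}\,ds\in(0,+\infty].
\]

Consolini, Laurini, Locatelli and Minari~\cite{CLLM} minimize $T$, or any other
order reversing functional, under the constraints
\begin{equation}\label{eq:source}
\mu^-(s)\le w(s)\le\mu^+(s),\qquad \alpha^-(s)\le w'(s)\le\alpha^+(s).
\end{equation}
They solve a forward and a backward differential equation and take the pointwise
minimum $M(\mu^+)$ of the two solutions. By their Theorem~3.1, the problem is
feasible exactly when $M(\mu^+)\ge\mu^-$, and $M(\mu^+)$ is then optimal. They
assume that $\alpha^\pm$ are bounded, that $\alpha^-\le0\le\alpha^+$, that
$\mu^+$ is Lipschitz, and that the signs of $(\mu^+)'-\alpha^\pm$ are almost
everywhere continuous. They ascribe the simplicity of the solution to the special
form of~\eqref{eq:source} within the class
\begin{equation}\label{eq:affine}
\tfrac12a_i(s)w'(s)+b_i(s)w(s)+c_i(s)\le0,\qquad i=1,\dots,m,
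\end{equation}
which includes manipulators with torque limits.

Constraints such as~\eqref{eq:affine} are classically handled by integrating arcs
of extreme acceleration from switching points~\cite{Bobrow,Shin}. The
\emph{zero-inertia points}, where some $a_i$ vanishes, need a separate
analysis~\cite{Pham14}. Shin and McKay~\cite{Shin} observed that friction can
create inadmissible \emph{islands} in the phase plane, and dealt with them by a
graph search over arcs. See~\cite{Butler} for a later search method. For a point
mass with elliptic acceleration limits, Velenis and Tsiotras~\cite{Velenis}
obtain the optimal profile as a minimum of acceleration and braking curves.

The general continuous-time result closest to ours is due to Spasojevic, Murali
and Karaman~\cite{SMK}. For continuous speed bounds and jointly continuous limits
$\alpha^-(s,w)\le\alpha^+(s,w)$, they prove that suprema and infima of feasible
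profiles are feasible. They also prove that a discrete backward--forward
algorithm converges to the optimum when the problem is convex, the limits are
Lipschitz away from the speed bounds, and the least and greatest feasible
profiles do not touch. That algorithm is due to Pham and Pham~\cite{PP}, whose
analysis covers~\eqref{eq:affine} with piecewise $C^1$ coefficients and finitely
many zero-inertia points, and leaves zero-inertia arcs aside. Other works address
the problem after discretization. They include a linear-time algorithm for
manipulators~\cite{CLMNV}, a forward--backward method for nonconvex acceleration
envelopes~\cite{Piazza}, and solvers for general objectives or jerk
limits~\cite{Wang,Chen}.

We show that the two-equation formula does not need the special
form~\eqref{eq:source}. We replace the acceleration bounds by an inclusion
$w'\in G(s,w)$. The extremes of $G$ are assumed to be measurable, integrably
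bounded and semicontinuous in $w$, and to be left-continuous in $w$ wherever $G$
is not an interval.

{\bf Statement of contribution:} Under these assumptions we prove the following
results, which to our knowledge are new.
\begin{itemize}
\item If $G$ has interval values and there are no islands, both conclusions
of~\cite[Theorem~3.1]{CLLM} hold for arbitrary bounded speed limits
(Theorem~\ref{thm:main}). This solves~\eqref{eq:affine} for measurable
coefficients and any set of zero-inertia points, as soon as the constraints bound
$w$ and $w'$ (Corollary~\ref{cor:general}).
\item If $G$ has gaps, as with discrete throttle notches or gears, the same two
equations give an exact feasibility test, the infimum of $T$ and, when the
infimum is finite, a criterion for its attainment (Theorem~\ref{thm:main}).
\item With $n$ islands, $2n+2$ equations and a reachability computation in a
graph answer the same questions. If $G$ has interval values, the graph criterion
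holds for any family of islands (Theorem~\ref{thm:islands}).
\item An explicit two-sweep recursion converges to $M(\mu^+)$ from above, without
convexity in the speed, Lipschitz continuity or strict feasibility
(Theorem~\ref{thm:scheme}).
\end{itemize}

The lattice viewpoint, the meet operator and its representation as an infimum of
curves issued from the speed bound are taken from~\cite{CLLM}. Our forward
equation is a reflection problem in the sense of Skorokhod~\cite{Skorokhod}. The
treatment of gaps is a relaxation theorem of Filippov--Wa\.zewski type. Under
state constraints, such theorems usually assume Lipschitz dynamics and an inward
pointing condition~\cite{FR}; the order of the real line lets us avoid both.
Requiring continuity only where convexity fails is an idea of Olech~\cite{Olech},
and the role of one-sided continuity in scalar equations is known
from~\cite{HR}.

\emph{Notation}: The symbols $\wedge$, $\vee$, $\bigwedge$ and $\le$ denote
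pointwise minimum, maximum, infimum and order. We abbreviate ``absolutely
continuous'' by AC, ``lower (upper) semicontinuous'' by lsc (usc), and ``almost
everywhere'' by a.e. The lsc envelope of a bounded function is its greatest lsc
minorant, and the usc envelope is its least usc majorant. Neighborhoods in $I$
are relative to $I$.

\emph{Paper organization}: The problem and the assumptions are stated in
Section~\ref{sec:form}, and the results in Section~\ref{sec:main}.
Section~\ref{sec:ex} gives examples and counterexamples. All proofs are in
Section~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:form}

We study the problem
\begin{subequations}\label{eq:P}
\begin{align}
\min_{w\in AC(I)}\ &\Psi(w)\\
&\mu^-(s)\le w(s)\le\mu^+(s),&&s\in I,\label{eq:Pspeed}\\
&w'(s)\in G(s,w(s)),&&\text{a.e. }s\in I,\label{eq:Pacc}\\
&(s,w(s))\notin O_i,&&s\in I,\ i\in N.\label{eq:Pisl}
\end{align}
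\end{subequations}
The objective is order reversing, that is, $u\le v$ implies
$\Psi(u)\ge\Psi(v)$. The main case is $\Psi=T$.

The functions $\mu^\pm:I\to\Real$ are bounded and $\mu^-\ge0$. We take $\mu^+$
lsc and $\mu^-$ usc. This is no restriction: since $w$ is continuous, passing to
the envelopes does not change~\eqref{eq:Pspeed}. Initial and final speeds are
prescribed by setting $\mu^-=\mu^+$ at the endpoints.

Each \emph{island} $O_i\subset I\times\Real$ is a bounded connected set whose
vertical sections $O_i(s)=\{z:(s,z)\in O_i\}$ are open. The index set $N$ may be
empty or infinite.

The following assumptions on $G$ are in force throughout.
\begin{itemize}
\item[(A1)] For each $(s,z)\in I\times\Real$, the set $G(s,z)\subset\Real$ has a
least element $\alpha^-(s,z)$ and a greatest element $\alpha^+(s,z)$. Moreover,
$|\alpha^\pm(s,z)|\le\kappa(s)$ for an integrable $\kappa:I\to[1,\infty)$.
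\item[(A2)] The functions $\alpha^\pm$ are Lebesgue$\,\otimes\,$Borel measurable.
For each $s$, $\alpha^+(s,\cdot)$ is usc and $\alpha^-(s,\cdot)$ is lsc.
\item[(A3)] If $G(s,z)$ is not an interval, then $\alpha^+(s,\cdot)$ and
$\alpha^-(s,\cdot)$ are left-continuous at $z$.
\end{itemize}
We write $K(a,b)=\int_a^b\kappa(s)\,ds$. No sign is imposed on $\alpha^\pm$.
Assumptions (A2) and (A3) hold if $\alpha^\pm$ are measurable in $s$ and
continuous in $z$. They also allow a gear that is available up to and including a
top speed. Constraints~\eqref{eq:source} correspond to
$G(s,z)=[\alpha^-(s),\alpha^+(s)]$ and $N=\emptyset$. When $\kappa$ is bounded,
all feasible profiles belong to $W^{1,\infty}(I)$, the space used in~\cite{CLLM}.

\begin{dfntn}\label{def:arc}
Let $\underline\alpha^+(s,\cdot)$ be the lsc envelope of $\alpha^+(s,\cdot)$, and
let $\overline\alpha^-(s,\cdot)$ be the usc envelope of $\alpha^-(s,\cdot)$. An
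AC function $\phi$ on a subinterval of $I$ is an \emph{acceleration arc} if
$\underline\alpha^+(s,\phi)\le\phi'\le\alpha^+(s,\phi)$ a.e. It is a
\emph{braking arc} if $\alpha^-(s,\phi)\le\phi'\le\overline\alpha^-(s,\phi)$ a.e.
\end{dfntn}

These are the Krasovskii solutions of $\phi'=\alpha^\pm(s,\phi)$, and they are the
ordinary solutions when $\alpha^\pm$ are continuous in $z$. By (A2) we have
$\alpha^-\le\underline\alpha^+$ and $\overline\alpha^-\le\alpha^+$. Hence arcs of
both kinds satisfy $\alpha^-(s,\phi)\le\phi'\le\alpha^+(s,\phi)$ a.e.

\section{Main Results}\label{sec:main}

Let $\mu:I\to\Real$ be bounded and lsc. A solution of the \emph{forward equation}
is a bounded right-continuous function $\phi:I\to\Real$ such that
\begin{subequations}\label{eq:F}
\begin{align}
&\phi\le\mu,\qquad\phi(0)=\mu(0),\label{eq:Fa}\\
&\phi(b)-\phi(a)\le\int_a^b\alpha^+(s,\phi(s))\,ds\quad\text{whenever }a<b,
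\label{eq:Fb}\\
&\phi\text{ is an acceleration arc near each point at which }\phi<\mu.
\label{eq:Fc}
\end{align}
\end{subequations}
Symmetrically, a solution of the \emph{backward equation} is a bounded
left-continuous $\phi\le\mu$, with $\phi(s_f)=\mu(s_f)$, that satisfies
$\phi(b)-\phi(a)\ge\int_a^b\alpha^-(s,\phi(s))\,ds$ for $a<b$ and is a braking
arc near each point at which $\phi<\mu$.

Solutions need not be unique, but each equation has a greatest one
(Proposition~\ref{prop:ode}). We denote the greatest solutions by $F(\mu)$ and
$B(\mu)$, respectively, and set
\[
M(\mu)=F(\mu)\wedge B(\mu).
\]
If $\mu$ is AC and $\alpha^+$ is continuous in $z$, then $F(\mu)$ is the greatest
AC solution of
\begin{equation}\label{eq:explicit}
\phi'(s)=\begin{cases}
\alpha^+(s,\phi(s))\wedge\mu'(s),&\text{if }\phi(s)\ge\mu(s),\\
\alpha^+(s,\phi(s)),&\text{if }\phi(s)<\mu(s),
\end{cases}\qquad\phi(0)=\mu(0),
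\end{equation}
and the symmetric statement holds for $B(\mu)$. Thus $F$, $B$ and $M$ extend the
operators of~\cite{CLLM}.

\begin{dfntn}\label{def:pass}
Let $\ell$ be bounded and lsc, and let $h$ be bounded and usc. The pair
$(\ell,h)$ is \emph{passable} if $v=M(\ell)$ satisfies
\begin{equation}\label{eq:pass}
v\ge h\qquad\text{and}\qquad
v'(s)\in G(s,v(s))\ \text{ for a.e. }s\text{ such that }v(s)=h(s).
\end{equation}
\end{dfntn}

\begin{thrm}\label{thm:main}
Assume (A1)--(A3) and $N=\emptyset$, and let $w^*=M(\mu^+)$.
\begin{enumerate}
\item[i.] Problem~\eqref{eq:P} is feasible if and only if $(\mu^+,\mu^-)$ is
passable. This condition reduces to $w^*\ge\mu^-$ if $G$ has interval values. It
also does so if $\alpha^\pm$ are continuous in $z$ and $\{\mu^-=\mu^+\}$ is a
null set.
\item[ii.] Suppose that the problem is feasible. Then every feasible $w$
satisfies $w\le w^*$, and for each $\varepsilon\in(0,1)$ some feasible $w$
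satisfies $w\ge(1-\varepsilon)w^*$. In particular, the infimum of the travel time
is $T(w^*)$.
\item[iii.] Suppose that the problem is feasible. If $w^*$
satisfies~\eqref{eq:Pacc}, as it does whenever $G$ has interval values, then it
is optimal for every order reversing $\Psi$. If $T(w^*)<\infty$, then $T$ attains
its infimum if and only if $w^*$ satisfies~\eqref{eq:Pacc}, and $w^*$ is then the
only minimizer.
\item[iv.] On each connected component of $\{w^*<\mu^+\}$, the function $w^*$
consists of an acceleration arc followed by a braking arc, either of which may be
absent.
\end{enumerate}
\end{thrm}

We now add the islands. For $i\in N$, let $\ell_i$ be the lsc envelope of
$s\mapsto\mu^+(s)\wedge\inf O_i(s)$, and let $h_i$ be the usc envelope of
$s\mapsto\mu^-(s)\vee\sup O_i(s)$, where $\inf\emptyset=+\infty$ and
$\sup\emptyset=-\infty$. Introduce two more indices $\top$ and $\bot$, with
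$\ell_\top=\mu^+$ and $h_\bot=\mu^-$. The \emph{blocking graph} has vertex set
$N\cup\{\top,\bot\}$. For $i\ne\bot$ and $j\ne\top$, it has the edge $i\to j$
exactly when $(\ell_i,h_j)$ is not passable. Let $R$ consist of $\top$ and of all
vertices reachable from $\top$ by a finite directed path.

\begin{thrm}\label{thm:islands}
Assume (A1)--(A3), and assume that $N$ is finite or that $G$ has interval values.
Then Problem~\eqref{eq:P} is feasible if and only if $\bot\notin R$. In that case,
statements ii.\ and iii.\ of Theorem~\ref{thm:main} hold with
\begin{equation}\label{eq:wstar}
w^*=\bigwedge_{i\in R}M(\ell_i).
\end{equation}
\end{thrm}

For $n$ islands, the graph and $w^*$ are determined by the $n+1$ functions
$M(\ell_i)$, which can be computed independently of one another.

Constraints are often given jointly on speed and acceleration, so that $G$ is not
specified at inadmissible speeds. The next result shows that this form is
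covered. A set-valued map $C$ is called measurable if
$\{s:C(s)\cap V\ne\emptyset\}$ is measurable for every open set $V$.

\begin{crllr}\label{cor:general}
Let $W>0$, let $\kappa\ge1$ be integrable, and let $C$ be a measurable map with
nonempty compact values $C(s)\subset[0,W]\times[-\kappa(s),\kappa(s)]$. Suppose
that every nonempty section $\{p:(z,p)\in C(s)\}$ is an interval. Then the AC
solutions of
\begin{equation}\label{eq:C}
(w(s),w'(s))\in C(s)\quad\text{a.e.}
\end{equation}
form the feasible set of an instance of Problem~\eqref{eq:P} in which $G$ has
interval values and satisfies (A1)--(A3). Hence Theorem~\ref{thm:islands}
applies. If each $C(s)$ is connected, the instance has no islands and
Theorem~\ref{thm:main} applies.
\end{crllr}

\begin{rmrk}
For measurable $a_i,b_i,c_i$, the constraints~\eqref{eq:affine} and $w\ge0$
define a measurable map $C$ with closed convex values. If $C(s)$ is empty on a
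set of positive measure, the problem is infeasible; on a null set, $C$ can be
redefined. So, under the bounds of Corollary~\ref{cor:general}, two equations
solve the problem wherever the $a_i$ vanish. Without these bounds, intersect
$C(s)$ with $[0,n]\times[-n,n]$. Every Lipschitz feasible profile is feasible for
one of the truncated problems. Hence such a profile exists if and only if the
test succeeds for some $n$, and the infimum of $T$ over these profiles is
$\lim_nT(w_n^*)$, where $w_n^*$ solves the $n$-th truncated problem.
\end{rmrk}

Finally, $M(\mu)$ can be approximated without locating singular points or
selecting among solutions. Take a grid $0=s_0<\dots<s_n=s_f$. Let
$I_k=[s_{k-1},s_k]$ for $1\le k\le n$, $I_0=I_{n+1}=\emptyset$ and
$\delta=\max_kK(s_{k-1},s_k)$. Set
\[
A_k^+(z)=\int_{I_k}\max_{|\zeta-z|\le3\delta}\alpha^+(s,\zeta)\,ds,\quad
A_k^-(z)=\int_{I_k}\min_{|\zeta-z|\le3\delta}\alpha^-(s,\zeta)\,ds,\quad
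m_k=\delta+\inf_{I_k\cup I_{k+1}}\mu .
\]
Starting from $F_0=m_0$ and $B_n=m_n$, compute
\begin{equation}\label{eq:scheme}
F_k=m_k\wedge\bigl(F_{k-1}+A_k^+(F_{k-1})\bigr),\qquad
B_{k-1}=m_{k-1}\wedge\bigl(B_k-A_k^-(B_k)\bigr),
\end{equation}
and put $w_k=F_k\wedge B_k$. This takes $2n$ evaluations of the integrals
$A_k^\pm$.

\begin{thrm}\label{thm:scheme}
Assume (A1)--(A3), and let $\mu$ be bounded and lsc. Then $w_k\ge M(\mu)(s_k)$
for every grid and every $k$, and
$\max_k\bigl(w_k-M(\mu)(s_k)\bigr)\to0$ as the mesh size tends to zero.
\end{thrm}

The values $w_k$ are upper bounds. We do not claim that they define a feasible
profile, and we give no rate of convergence.

\emph{Proofs of the results.} For Theorem~\ref{thm:main}, part~\textit{i.}\ is
contained in Proposition~\ref{prop:feas} and part~\textit{iv.}\ in
Proposition~\ref{prop:structure}. Propositions~\ref{prop:islands}
and~\ref{prop:opt} give Theorem~\ref{thm:islands} and, for $N=\emptyset$,
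parts~\textit{ii.}\ and~\textit{iii.} Corollary~\ref{cor:general} and
Theorem~\ref{thm:scheme} are proved at the end of Section~\ref{sec:proofs}.

\section{Examples}\label{sec:ex}

The first example has a zero-inertia point. On $I=[0,2]$, impose
\[
w\ge0,\qquad|w'|\le2,\qquad(s-1)w'+w\le1,\qquad w(0)=w(2)=0.
\]
Here $\mu^-=0$, while $\mu^+(s)=1+2|s-1|$ on $(0,2)$ and $\mu^+=0$ at the
endpoints. For $s\ne1$, let $\sigma(s,z)$ be the point of $[-2,2]$ nearest to
$(1-z)/(s-1)$. We can take $G=[\sigma,2]$ for $s<1$, $G=[-2,2]$ for $s=1$, and
$G=[-2,\sigma]$ for $s>1$. The acceleration limits are discontinuous at
$(s,z)=(1,1)$. The function $F(\mu^+)$ equals $\min\{2s,3-2s\}$ on $[0,1]$ and
$1$ on $[1,2)$, and $B(\mu^+)(s)=F(\mu^+)(2-s)$. The optimal profile is therefore
\[
w^*(s)=\min\{2s,\,1,\,4-2s\}.
\]
It passes through the singular point, and $T(w^*)=3$.

The second example is a vehicle on a climb, with an on--off brake, a low gear that
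is usable for $w\le1$, and a high gear that is too weak to hold the speed:
\[
G(s,z)=\{-1,-\tfrac12,1\}\ \text{ for }z\le1,\qquad
G(s,z)=\{-1,-\tfrac12\}\ \text{ for }z>1.
\]
Let $I=[0,3]$ and $\mu^-=0$, with $\mu^+=2$ on $(0,3)$ and $\mu^+=0$ at the
endpoints. Then $w^*(s)=\min\{s,1,3-s\}$. The problem is feasible, and the
infimum of $T$ is $5$. It is not attained, because $(w^*)'=0\notin G$ on $(1,2)$.
If $\mu^-$ is raised to a constant $c\in(0,1)$ on $[1,2]$, the problem stays
feasible. For $c=1$ it is infeasible, although $w^*\ge\mu^-$ still holds. So the
second condition in~\eqref{eq:pass} is needed.

The third example shows that a blocking chain may have to use every island. Let
$I=[0,1]$, $G=[-1,1]$, $\mu^-=0$ and $\mu^+=3n$. For $k=1,\dots,n$, let
$x_k\in\{0,1\}$ have the parity of $k$, and put
\[
c_k=3(n-k),\qquad O_k=\{x_k\}\times(c_k-1,c_k+4).
\]
Then $M(\ell_k)(s)=c_k-1+|s-x_k|$, and the blocking graph contains the path
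$\top\to1\to\dots\to n\to\bot$. The problem is infeasible. If any one island
$O_k$ is deleted, the constant $c_k+1$ becomes feasible.

The last two examples, both on $I=[0,1]$, concern the hypotheses. To see that (A3)
cannot be dropped, let $G=\{-1,1\}$ for $z\ge2$ and $G=\{-1\}$ for $z<2$, with
$\mu^-=3/2$ and $\mu^+=2$. Assumptions (A1) and (A2) hold and $M(\mu^+)=2$, so the
pair $(\mu^+,\mu^-)$ is passable. However, a feasible $w$ would have $w'=0$ a.e.\
on $\{w=2\}$, so this set would be null. Then $w'=-1$ a.e., which is incompatible
with the speed bounds.

To see that Theorem~\ref{thm:islands} can fail when gaps and infinitely many
islands occur together, let $G=\{-1,1\}$, $\mu^-=0$ and $\mu^+=2$. Take as islands
all upper segments $\{x\}\times(1,3)$ and all lower segments $\{x\}\times(-1,1)$,
$x\in I$. Within the speed bounds only the constant $1$ avoids them, so the
problem is infeasible. If $i$ is $\top$ or an upper segment, then $M(\ell_i)\ge1$,
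with equality at one point at most. If $j$ is $\bot$ or a lower segment, then
$h_j\le1$. No edge leads from such an $i$ to such a $j$, so $\bot\notin R$.

\section{Proofs}\label{sec:proofs}

Let $\cS$ be the set of AC solutions of~\eqref{eq:Pacc} on $I$. For a compact
interval $J\subset I$, let $\cR_J$ be the set of AC functions $u$ on $J$ with
\[
\alpha^-(s,u(s))\le u'(s)\le\alpha^+(s,u(s))\quad\text{a.e.},
\]
and let $\cR=\cR_I$. Then $\cS\subset\cR$, with equality if $G$ has interval
values.

We use two standard facts. First, two AC functions have the same derivative a.e.\
on the set where they coincide. Consequently, the solution set of any scalar
differential inclusion is closed under $\wedge$ and $\vee$. Second, if $g$ is
Lebesgue$\,\otimes\,$Borel measurable and $E\subset\Real$ is a Borel set, then
$s\mapsto\sup_{\zeta\in E}g(s,\zeta)$ is Lebesgue measurable. This follows from
the measurable projection theorem~\cite[Chapter~8]{AF}.

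By \emph{reversal} we mean the substitution $s\mapsto s_f-s$, which replaces
$G(s,z)$ by $-G(s_f-s,z)$. It preserves (A1)--(A3). It exchanges acceleration arcs
with braking arcs, and the forward equation with the backward one.

Part~\textit{ii.}\ of the first proposition is a version
of~\cite[Theorem~3(a)]{SMK} for semicontinuous data.

\begin{prpstn}\label{prop:lattice}
Let $J\subset I$ be a compact interval.
\begin{enumerate}
\item[i.] Let $u_n$ be AC on $J$ with $|u_n'|\le\kappa$ a.e., and let
$u_n\to u:J\to\Real$ pointwise. Then $u$ is AC and
$\liminf_nu_n'\le u'\le\limsup_nu_n'$ a.e.
\item[ii.] The infimum of a nonempty subset of $\cR_J$ that is bounded below
belongs to $\cR_J$. The same holds for the set of acceleration arcs on $J$.
\end{enumerate}
\end{prpstn}

\begin{proof}
\textit{i.} For $a<b$, Fatou's lemma gives
\[
\int_a^b\liminf_nu_n'\le u(b)-u(a)\le\int_a^b\limsup_nu_n'.
\]
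Hence $u$ is AC, and the claim follows by Lebesgue differentiation.

\textit{ii.} Both sets are defined by inequalities $p(s,u)\le u'\le q(s,u)$, where
$p$ is lsc in $z$, $q$ is usc in $z$, and $|p|,|q|\le\kappa$. Let $u$ be the
infimum of the given family. Choose members $v_1,v_2,\dots$ whose infimum agrees
with $u$ on a countable dense subset of $J$. The family is equicontinuous, so both
infima are continuous and they agree on $J$. The functions
$u_n=v_1\wedge\dots\wedge v_n$ satisfy the defining inequalities and converge to
$u$. By~\textit{i.}, a.e.,
\[
p(s,u)\le\liminf_np(s,u_n)\le u'\le\limsup_nq(s,u_n)\le q(s,u).\qedhere
\]
\end{proof}

The next proposition constructs the highest and the lowest curve issued from a
point. Its second part is the only place where (A3) is used.

\begin{prpstn}\label{prop:arcs}
Let $y\in I$ and $z\in\Real$.
\begin{enumerate}
\item[i.] There is an acceleration arc $\varphi$ on $[y,s_f]$, with
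$\varphi(y)=z$, that has the following property. If $u$ is a bounded Borel
function on an interval $[y,x]\subset I$, satisfies~\eqref{eq:Fb} there, and
$u(y)\le z$, then $u\le\varphi$ on $[y,x]$.
\item[ii.] There is an AC solution $\psi$ of~\eqref{eq:Pacc} on $[y,s_f]$, with
$\psi(y)=z$, such that $\psi\le v$ on $[y,s_f]$ for every $v\in\cR$ with
$v(y)\ge z$.
\end{enumerate}
\end{prpstn}

\begin{proof}
\textit{i.} For $n\ge1$, set
\[
\alpha_n^+(s,\xi)=\sup_{\zeta\in\Real}
\bigl\{\alpha^+(s,\zeta)-n\kappa(s)|\zeta-\xi|\bigr\}.
\]
These functions are measurable in $s$, $n\kappa(s)$-Lipschitz in $\xi$ and
nonincreasing in $n$. Since $|\alpha^+|\le\kappa$,
\begin{equation}\label{eq:env}
\alpha^+(s,\xi)\le\alpha_n^+(s,\xi)\le\max_{|\zeta-\xi|\le2/n}\alpha^+(s,\zeta).
\end{equation}
Let $\varphi_n$ be the Carath\'eodory solution of
$\varphi_n'=\alpha_n^+(s,\varphi_n)$, $\varphi_n(y)=z$, on $[y,s_f]$.

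Let $u$ be bounded and Borel on $[y,x]$, with $u(y)\le z$, and suppose that it
satisfies~\eqref{eq:Fb} with $\alpha_n^+$ in place of $\alpha^+$. We claim that
$d=u-\varphi_n\le0$. We have
\begin{equation}\label{eq:gron}
d(b)-d(a)\le\int_a^bn\kappa\,|d|\qquad(y\le a\le b\le x).
\end{equation}
Suppose that $d(x_1)>0$, and let $t=\sup\{r\in[y,x_1]:d(r)\le0\}$.
Apply~\eqref{eq:gron} with $b=t$ and with $a\le t$ tending to $t$ through points
where $d\le0$. This gives $d(t)\le0$, so $t<x_1$. On $(t,x_1]$ we then have
$0<d(r)\le\int_t^rn\kappa\,d$, which contradicts Gronwall's inequality. The claim
is proved.

The claim applies to $u=\varphi_{n+1}$. Hence $\varphi_n$ decreases to a function
$\varphi\ge z-K(y,s_f)$. It also applies to every $u$ as in the statement, which
gives $u\le\varphi$. By~\eqref{eq:env}, a.e.,
\[
\underline\alpha^+(s,\varphi)\le\liminf_n\varphi_n'\le\limsup_n\varphi_n'
\le\alpha^+(s,\varphi).
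\]
So $\varphi$ is an acceleration arc, by part~\textit{i.}\ of
Proposition~\ref{prop:lattice}.

\textit{ii.} Set
$\alpha_n^-(s,\xi)=\inf_\zeta\{\alpha^-(s,\zeta)+n\kappa(s)|\zeta-\xi|\}$, and let
$\psi_n$ solve $\psi_n'=\alpha_n^-(s,\psi_n)$, $\psi_n(y)=z$. The argument above,
with the inequalities reversed, shows that $\psi_n$ \emph{increases} to a braking
arc $\psi$ that lies below every $v\in\cR$ with $v(y)\ge z$. In particular,
$\psi'\in[\alpha^-(s,\psi),\alpha^+(s,\psi)]$ a.e. This
proves~\eqref{eq:Pacc} at almost every $s$ for which $G(s,\psi(s))$ is an
interval. At almost every other $s$, Proposition~\ref{prop:lattice} and the
inequality $\alpha_n^-\le\alpha^-$ give
\[
\alpha^-(s,\psi(s))\le\psi'(s)\le\limsup_n\alpha^-(s,\psi_n(s))
=\alpha^-(s,\psi(s)).
\]
The equality holds by (A3), because $\psi_n(s)\uparrow\psi(s)$. Thus $\psi'(s)$ is
the least element of $G(s,\psi(s))$.
\end{proof}

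Let $\Phi_{y,z}:I\to\Real$ be the acceleration arc $\varphi$ of
Proposition~\ref{prop:arcs} on $[y,s_f]$, and the braking arc obtained by reversal
on $[0,y]$. Then $\Phi_{y,z}\in\cR$, $\Phi_{y,z}(y)=z$, and
\begin{equation}\label{eq:cone}
u\in\cR_J,\quad y\in J,\quad u(y)\le z\quad\Longrightarrow\quad
u\le\Phi_{y,z}\ \text{ on }J.
\end{equation}

\begin{prpstn}\label{prop:ode}
Let $\mu$ be bounded and lsc. The forward and backward equations have greatest
solutions, given by
\begin{equation}\label{eq:inf}
F(\mu)(x)=\bigwedge_{y\le x}\Phi_{y,\mu(y)}(x),\qquad
B(\mu)(x)=\bigwedge_{y\ge x}\Phi_{y,\mu(y)}(x).
\end{equation}
If $\mu$ is AC and $\alpha^+$ is continuous in $z$, then $F(\mu)$ is the greatest
AC solution of~\eqref{eq:explicit}.
\end{prpstn}

\begin{proof}
By reversal, it suffices to treat the forward equation. Let $f(x)$ be the first
infimum in~\eqref{eq:inf}. Then $f$ is bounded and satisfies~\eqref{eq:Fa}. For
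$a\in I$, let $f_a=\bigwedge_{y\le a}\Phi_{y,\mu(y)}$ on $[a,s_f]$. By
Proposition~\ref{prop:lattice} this is an acceleration arc, and $f_a(a)=f(a)$.
Separating the terms with $y\le a$ from those with $a<y\le x$, we obtain
\begin{equation}\label{eq:sandwich}
f_a(x)\wedge\Bigl(\inf_{[a,x]}\mu-K(a,x)\Bigr)\le f(x)\le f_a(x),\qquad x\ge a.
\end{equation}
As $x\downarrow a$, lower semicontinuity gives $\inf_{[a,x]}\mu\to\mu(a)\ge f(a)$.
Hence $f$ is right-continuous.

We next prove~\eqref{eq:Fb}. By the upper bound in~\eqref{eq:sandwich}, the
function $f(x)-K(0,x)$ is nonincreasing, so $f$ has at most countably many
discontinuities. Divide $[a,b]$ into $n$ equal parts at points
$a=t_0<\dots<t_n=b$, and set $g_n=f_{t_k}$ on $[t_k,t_{k+1})$. Then $g_n\to f$ at
every continuity point of $f$ in $[a,b)$, and
\[
f(b)-f(a)\le\sum_{k=0}^{n-1}\bigl(f_{t_k}(t_{k+1})-f_{t_k}(t_k)\bigr)
\le\int_a^b\alpha^+(s,g_n(s))\,ds.
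\]
Fatou's lemma and the upper semicontinuity of $\alpha^+$ yield~\eqref{eq:Fb}.

To prove~\eqref{eq:Fc}, let $f(x_0)<c<\mu(x_0)$, so that $x_0>0$. Since $\mu$ is
lsc, there is $a<x_0$ such that $\inf_{[a,x]}\mu-K(a,x)>c$ for all $x$ near $x_0$.
By~\eqref{eq:sandwich}, $f_a(x_0)\le f(x_0)<c$. Hence $f_a<c$ near $x_0$,
and~\eqref{eq:sandwich} gives $f=f_a$ near $x_0$.

Thus $f$ is a solution. If $\phi$ is any solution, then
Proposition~\ref{prop:arcs} gives $\phi\le\Phi_{y,\mu(y)}$ on $[y,s_f]$ for each
$y$. Hence $\phi\le f$.

Finally, let $\mu$ be AC and let $\alpha^+$ be continuous in $z$.
By~\eqref{eq:sandwich}, $|f(x)-f(a)|\le\int_a^x(\kappa+|\mu'|)$, so $f$ is AC. We
have $f'=\mu'\le\alpha^+(s,f)$ a.e.\ on $\{f=\mu\}$, and $f'=\alpha^+(s,f)$ a.e.\
on $\{f<\mu\}$. This is~\eqref{eq:explicit}. Conversely, an AC solution $\phi$
of~\eqref{eq:explicit} satisfies $(\phi-\mu)'\le0$ a.e.\ on $\{\phi>\mu\}$, so
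$\phi\le\mu$. It therefore solves~\eqref{eq:F}, and $\phi\le f$.
\end{proof}

\begin{prpstn}\label{prop:max}
If $\mu$ is bounded and lsc, then $M(\mu)$ is the greatest element of
$\{u\in\cR:u\le\mu\}$.
\end{prpstn}

\begin{proof}
By~\eqref{eq:inf}, $M(\mu)=\bigwedge_{y\in I}\Phi_{y,\mu(y)}$. This function lies
between $\inf\mu-K(0,s_f)$ and $\mu$, and it belongs to $\cR$ by
Proposition~\ref{prop:lattice}. By~\eqref{eq:cone}, it dominates every $u\in\cR$
with $u\le\mu$.
\end{proof}

\begin{prpstn}\label{prop:structure}
Let $\mu$ be bounded and lsc, let $w=M(\mu)$, and let $U$ be a component of the
open set $\{w<\mu\}$. Then $w$ is an acceleration arc on an initial segment $E$ of
$U$ and a braking arc on $U\setminus E$. Either set may be empty.
\end{prpstn}

\begin{proof}
Let $f=F(\mu)$ and $E=\{x\in U:f(x)=w(x)\}$. Fix $x\in E$, and let $t$ be the
infimum of the points $r\le x$ with $[r,x]\subset E$. By right-continuity,
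$f(t)=w(t)$.

Suppose that $t>\inf U$. Then $f(t)<\mu(t)$, so $f$ is an acceleration arc on some
$[r,t]\subset U$ with $r<t$. The function equal to $f$ on $[r,t]$ and to $w$ on
$[t,s_f]$ belongs to $\cR_{[r,s_f]}$ and lies below $\mu$. By~\eqref{eq:cone}, it
lies below $\Phi_{y,\mu(y)}$ for every $y\ge r$. Hence $f\le B(\mu)$ on $[r,t]$,
so $[r,x]\subset E$. This contradicts the definition of $t$.

Thus $E$ is an initial segment of $U$. On $E$ we have $w=F(\mu)<\mu$, and on
$U\setminus E$ we have $w=B(\mu)<\mu$. The conclusion follows from~\eqref{eq:Fc}
and its backward counterpart.
\end{proof}

We now pass from $\cR$ to $\cS$. A profile is replaced by small teeth that hang
below it, so that upper bounds are preserved automatically.

\begin{prpstn}\label{prop:teeth}
Let $v\in\cR$, let $h$ be bounded and usc, and suppose that $v$ and $h$
satisfy~\eqref{eq:pass}. For each $\varepsilon\in(0,1)$ there is $w\in\cS$ with
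\[
h\le(1-\varepsilon)v+\varepsilon h\le w\le v.
\]
\end{prpstn}

\begin{proof}
The function $\eta=\varepsilon(v-h)$ is nonnegative and lsc. The open set
$\{\eta>0\}$ is a union of at most countably many compact intervals $[a_k,b_k]$
with disjoint interiors. On each of them $\eta$ has a positive minimum. After
subdividing each into finitely many parts, we may assume that
$2K(a_k,b_k)\le\eta$ on $[a_k,b_k]$.

Part~\textit{ii.}\ of Proposition~\ref{prop:arcs} gives a solution $\psi_k\le v$
of~\eqref{eq:Pacc} on $[a_k,b_k]$ with $\psi_k(a_k)=v(a_k)$. By reversal, there is
also a solution $\chi_k\le v$ on this interval with $\chi_k(b_k)=v(b_k)$. Then
$\psi_k\vee\chi_k$ solves~\eqref{eq:Pacc} on $[a_k,b_k]$, agrees with $v$ at both
endpoints, and satisfies
\[
v-\eta\le v-2K(a_k,b_k)\le\psi_k\vee\chi_k\le v.
\]
Set $w=\psi_k\vee\chi_k$ on each $[a_k,b_k]$, and $w=v$ on $\{\eta=0\}$. Modifying
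$v$ on only the first $n$ intervals gives AC functions with derivatives bounded by
$\kappa$, and these converge pointwise to $w$. So $w$ is AC by
Proposition~\ref{prop:lattice}. Almost everywhere on $\{\eta=0\}=\{v=h\}$ we have
$w'=v'\in G(s,v)=G(s,w)$. Hence $w\in\cS$.
\end{proof}

\begin{prpstn}\label{prop:feas}
Let $\ell$ be bounded and lsc, and let $h$ be bounded and usc. There is $w\in\cS$
with $h\le w\le\ell$ if and only if $(\ell,h)$ is passable. Passability is
equivalent to $M(\ell)\ge h$ if $G$ has interval values, and also if $\alpha^\pm$
are continuous in $z$ and $\{h=\ell\}$ is a null set.
\end{prpstn}

\begin{proof}
Let $v=M(\ell)$, which belongs to $\cR$ and lies below $\ell$ by
Proposition~\ref{prop:max}.

$\Rightarrow$) The same proposition gives $h\le w\le v$. On $\{v=h\}$ we have
$v=w$, so $v'=w'\in G(s,v)$ a.e.\ there.

$\Leftarrow$) Apply Proposition~\ref{prop:teeth}.

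If $G$ has interval values, then $v\in\cR=\cS$, and the second condition
in~\eqref{eq:pass} always holds. If $\alpha^\pm$ are continuous in $z$, then
Proposition~\ref{prop:structure} gives
$v'\in\{\alpha^-(s,v),\alpha^+(s,v)\}\subset G(s,v)$ a.e.\ on $\{v<\ell\}$. The
remaining part of $\{v=h\}$ is contained in $\{h=\ell\}$.
\end{proof}

\begin{prpstn}\label{prop:islands}
Assume that $N$ is finite or that $G$ has interval values. Then
Problem~\eqref{eq:P} is feasible if and only if $\bot\notin R$. In that case, the
function $w^*$ in~\eqref{eq:wstar} belongs to $\cR$, satisfies~\eqref{eq:Pspeed}
and~\eqref{eq:Pisl}, and dominates every feasible profile. Moreover, for each
$\varepsilon\in(0,1)$ there is a feasible $w\ge(1-\varepsilon)w^*$.
\end{prpstn}

\begin{proof}
We first show that, for continuous $w$ with $\mu^-\le w\le\mu^+$ and for $i\in N$,
\begin{equation}\label{eq:sides}
\text{the graph of }w\text{ avoids }O_i\quad\Longleftrightarrow\quad
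w\le\ell_i\ \text{ or }\ w\ge h_i.
\end{equation}
If the graph avoids $O_i$, the continuous function $(s,z)\mapsto z-w(s)$ has no
zero on the connected set $O_i$, so it has constant sign there. Hence either
$w(s)\le\inf O_i(s)$ for all $s$, or $w(s)\ge\sup O_i(s)$ for all $s$. Since $w$
is continuous, we may pass to the envelopes. The converse holds because an open
subset of $\Real$ contains neither its infimum nor its supremum.

$\Rightarrow$) Let $w$ be feasible, so that $w\le\ell_\top$. Suppose that
$w\le\ell_i$ and that $i\to j$ is an edge. By Proposition~\ref{prop:feas}, the
inequality $w\ge h_j$ is false. Hence $j\ne\bot$, and $w\le\ell_j$
by~\eqref{eq:sides}. By induction along paths, $\bot\notin R$ and $w\le\ell_i$ for
all $i\in R$. Proposition~\ref{prop:max} then gives $w\le w^*$.

$\Leftarrow$) Suppose that $\bot\notin R$, and set $h=\sup_{j\notin R}h_j$, so
that $h\ge\mu^-\ge0$. No edge leaves $R$. Hence $(\ell_i,h_j)$ is passable
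whenever $i\in R$ and $j\notin R$. In particular $w^*\ge h$, and $w^*\in\cR$ by
Proposition~\ref{prop:lattice}. Every continuous $w$ with $h\le w\le w^*$
satisfies $w\le\ell_i$ for $i\in R$ and $w\ge h_j$ for $j\notin R$. It therefore
satisfies~\eqref{eq:Pspeed} and, by~\eqref{eq:sides}, also~\eqref{eq:Pisl}.

If $G$ has interval values, then $w^*\in\cS$, so $w^*$ itself is feasible and the
proof is complete. If $N$ is finite, then $h$ is bounded and usc, and $\{w^*=h\}$
is covered by the finitely many sets
\[
\{w^*=M(\ell_i)=h_j\},\qquad i\in R,\ j\notin R.
\]
Almost everywhere on each of them, $(w^*)'=M(\ell_i)'\in G(s,w^*)$, by
passability. So Proposition~\ref{prop:teeth} applies to $w^*$ and $h$. It gives
$w\in\cS$ with $h\le w\le w^*$, which is therefore feasible, and with
$w\ge(1-\varepsilon)w^*+\varepsilon h\ge(1-\varepsilon)w^*$.
\end{proof}

\begin{prpstn}\label{prop:opt}
Under the assumption of Proposition~\ref{prop:islands}, let Problem~\eqref{eq:P}
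be feasible. Then statements ii.\ and iii.\ of Theorem~\ref{thm:main} hold for the
function $w^*$ in~\eqref{eq:wstar}.
\end{prpstn}

\begin{proof}
By Proposition~\ref{prop:islands}, every feasible $w$ satisfies $w\le w^*$, and
hence $T(w)\ge T(w^*)$. For each $\varepsilon\in(0,1)$, some feasible $w$
satisfies $w\ge(1-\varepsilon)w^*$, and hence
$T(w)\le(1-\varepsilon)^{-1/2}T(w^*)$. This proves~\textit{ii.}

If $w^*$ satisfies~\eqref{eq:Pacc}, it is the greatest feasible profile, so it
minimizes every order reversing $\Psi$. This is the case when $G$ has interval
values, because $w^*\in\cR$. Finally, let $T(w^*)<\infty$ and let $w\ne w^*$ be
feasible. Then $0\le w<w^*$ on an interval of positive length, so $T(w)>T(w^*)$.
Thus no profile other than $w^*$ can attain the infimum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $X(s)$ be the projection of $C(s)$ on the first coordinate, and let $d(s,z)$
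be the distance from $z$ to $X(s)$. It is measurable in $s$ and $1$-Lipschitz in
$z$. Define $\alpha^-(s,z)$ and $\alpha^+(s,z)$ as the minimum and the maximum of
the nonempty compact set
\[
\{p:\ (\zeta,p)\in C(s)\text{ for some }\zeta\text{ with }|\zeta-z|=d(s,z)\},
\]
and put $G=[\alpha^-,\alpha^+]$. Then (A1) and (A3) hold. By compactness of
$C(s)$,
\[
\alpha^+(s,z)=\inf_{n\ge1}\Bigl[n\,d(s,z)+\max_{(\zeta,p)\in C(s)}
\bigl(p-n|\zeta-z|\bigr)\Bigr].
\]
Each bracket is measurable in $s$ and continuous in $z$. Hence $\alpha^+$ is
jointly measurable and usc in $z$. The argument for $\alpha^-$ is symmetric, so
(A2) holds. For $z\in X(s)$, the set $G(s,z)$ is the section of $C(s)$ at $z$.
Therefore~\eqref{eq:C} is equivalent to~\eqref{eq:Pacc} together with
$d(s,w(s))=0$ a.e.

Let $L$ be the set of common Lebesgue points of the functions $d(\cdot,q)$,
$q\in\mathbb Q$. It has full measure. For continuous $w$, the estimate
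\[
|d(r,w(r))-d(s,w(s))|\le|w(r)-q|+|d(r,q)-d(s,q)|+|q-w(s)|,
\]
with $q$ arbitrarily close to $w(s)$, shows that each $s\in L$ is a Lebesgue point
of $d(\cdot,w(\cdot))$. So $d(s,w(s))=0$ a.e.\ if and only if $w(s)\in X(s)$ for
every $s\in L$. In that case $0\le w\le W$ on all of $I$.

Take $\mu^-=\min X$ and $\mu^+=\max X$ on $L$, take $\mu^-=0$ and $\mu^+=W$
elsewhere, and pass to the envelopes. As islands, take the connected components of
\[
\{(s,z):\ s\in L,\ \min X(s)<z<\max X(s),\ z\notin X(s)\}.
\]
Each point of this bounded set lies on an open vertical segment contained in the
set, so its components have open vertical sections. The resulting instance has the
required feasible set. If each $C(s)$ is connected, then each $X(s)$ is an
interval and there are no islands.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Let $v=M(\mu)$. Note that $|A_k^\pm|\le\delta$ and that $v$ oscillates by at most
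$\delta$ on each $I_k$. In particular, $v(s_k)\le m_k$ for all $k$.

We show by induction that $v(s_k)\le F_k$. This holds for $k=0$. Assume that it
holds for $k-1$. If $v(s_{k-1})\le F_{k-1}-2\delta$, then
\[
v(s_k)\le F_{k-1}-\delta\le F_{k-1}+A_k^+(F_{k-1}).
\]
Otherwise $|v-F_{k-1}|\le3\delta$ on $I_k$, so
$v(s_k)\le v(s_{k-1})+A_k^+(F_{k-1})$. In both cases $v(s_k)\le F_k$. By reversal,
$v(s_k)\le B_k$. Hence $v(s_k)\le w_k$.

Next we claim that
\begin{equation}\label{eq:step}
A_k^-(w_k)\le w_k-w_{k-1}\le A_k^+(w_{k-1}).
\end{equation}
If $w_{k-1}=F_{k-1}$, the upper bound follows from $w_k\le F_k$
and~\eqref{eq:scheme}. Otherwise $B_{k-1}<F_{k-1}\le m_{k-1}$, so
$w_{k-1}=B_{k-1}=B_k-A_k^-(B_k)$. Then $|B_k-w_{k-1}|\le\delta$, and
\[
w_k-w_{k-1}\le A_k^-(B_k)\le\int_{I_k}\alpha^-(s,w_{k-1})\,ds\le A_k^+(w_{k-1}).
\]
The lower bound in~\eqref{eq:step} follows by reversal.

By~\eqref{eq:step}, there is an AC function $u$ with $u(s_k)=w_k$ whose derivative
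on each $I_k$ is a fixed convex combination of the integrands of $A_k^-(w_k)$ and
$A_k^+(w_{k-1})$. We have $|u'|\le\kappa$, so on $I_k$ the function $u$ stays
within $\delta$ of both $w_{k-1}$ and $w_k$. Consequently
$v-2\delta\le u\le\mu+2\delta$ and, a.e.,
\[
\min_{|\zeta-u(s)|\le4\delta}\alpha^-(s,\zeta)\le u'(s)\le
\max_{|\zeta-u(s)|\le4\delta}\alpha^+(s,\zeta).
\]
Take any sequence of grids whose mesh size tends to zero, so that $\delta\to0$.
The corresponding functions $u$ are uniformly bounded and equicontinuous. Let
$u_\infty$ be the uniform limit of a subsequence. By
Proposition~\ref{prop:lattice} and (A2), $u_\infty\in\cR$. Since
$v\le u_\infty\le\mu$, Proposition~\ref{prop:max} gives $u_\infty=v$. By the
Arzel\`a--Ascoli theorem, the whole sequence converges uniformly to $v$.
\end{proof}

\end{document}
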